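# Unbounded Rays and Stationary Points of Nonconvex Quadratic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing over the stationary points of a feasible quadratic program (QP) is a linear program with linear complementarity constraints (LPCC), which solves the QP only when the latter is bounded below. This paper asks what the stationary points reveal when boundedness is not known. We show that the set of rays on which a feasible QP is unbounded is homotopy equivalent to the set of feasible points whose objective value lies below every stationary value. The case of empty sets is the Frank–Wolfe–Eaves theorem. Three consequences are derived. First, a feasible QP has a stationary point unless its unbounded rays form a contractible set. Second, for QPs whose stationary points are nondegenerate, we determine exactly when the numbers of stationary points of each index decide boundedness. Third, if the feasible set has a vertex and is defined by $m$ inequalities, then the sum of the reduced Betti numbers of the set of unbounded rays is a lower bound on the number of feasible LP pieces of the LPCC. This sum is at most $\binom{m-1}{\lfloor (m-1)/2\rfloor}$, and the bound is attained for every $m$.

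## 1 Introduction

Two classical theorems govern the solvability of a nonconvex quadratic program. Frank and Wolfe [9] proved that a feasible QP attains its minimum if it is bounded below, and Eaves [7] proved that it suffices to check boundedness on feasible rays. A QP that passes this test can be solved by an LPCC over its stationary points, as shown by Giannessi and Tomasin [10].

The present work starts from the paper of Hu, Mitchell and Pang [13], who introduced a second LPCC to carry out the test. To explain the need for it, they exhibited an unbounded QP with a single stationary point, from which no unbounded ray emanates. They also experimented with two families of unbounded QPs, only one of which is built to have a stationary point. This raises a question that appears not to have been asked: *do the unbounded rays of a QP force stationary points to exist, and if so, can boundedness be recognized from the stationary points after all?*

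The rays do force stationary points, through their topology. Our basic result (Theorem 4) identifies the set of unbounded rays, up to homotopy, with the set of feasible points that beat the optimal value of the Giannessi–Tomasin LPCC. It assumes only feasibility. For nondegenerate QPs, it leads to a complete list of the cases in which counting stationary points by index decides boundedness (Theorem 8). For instance, a nondegenerate QP with more local minimizers than stationary points of index one has a global minimizer. For feasible sets with a vertex, we find the exact maximum, in terms of the number of constraints, of the total Betti number of the set of unbounded rays (Theorem 11).

Three lines of earlier work are closest. The first is the existence theory of the linear complementarity problem (LCP), two of whose main tools are the copositive existence theorem [6, Section 3.8] and degree theory [6, Chapter 6], [11]. For a symmetric matrix, the former applies when there are no unbounded rays. The latter applies when the matrix is of class $R_0$ and, as we show, the set of unbounded rays has Euler characteristic different from 1. Corollary 5 contains both cases and requires only that this set be noncontractible.

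The second is the Morse theory of constrained optimization, developed by Jongen, Jonker and Twilt [14] under compactness assumptions. Without compactness, the Morse relations involve the topology of the low sublevel sets [5, 19]. Our contribution is to identify this topology for an arbitrary QP.

The third concerns Betti numbers. General bounds for sets defined by quadratic inequalities are given in [1, 2]; we know of no sharp bound for one quadratic inequality on a polytope with $m$ facets. The number we obtain is also the maximum total Betti number of a simplicial complex on $m$ vertices, by Björner and Kalai [3]. Their theorem does not cover our sets, which can have exponentially many components.

The rest of the paper is arranged as follows. Section 2 fixes the notation and collects the known facts that we use. Section 3 proves the homotopy equivalence, and Section 4 applies it to the recognition of boundedness. Section 5 treats feasible sets with a vertex. Section 6 illustrates the theory on nonnegatively constrained QPs, and Section 7 concludes.

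## 2 Preliminary Discussion

Throughout, we study the QP

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad q(x)\equiv\tfrac12x^TQx+c^Tx\qquad\text{subject to}\quad Ax\le b,\tag{1}$$

where $Q$ is symmetric and $A$ has rows $A_1,\dots,A_m$. The feasible set $X$ is assumed nonempty, and $\mathcal D\equiv\{d:Ad\le0\}$ is its recession cone. We write $X_\alpha\equiv\{x\in X:q(x)<\alpha\}$.

A point $x$ is *stationary* if, for some $\xi$, the pair $(x,\xi)$ is feasible to the LPCC

$$\begin{array}{ll}\underset{(x,\xi)}{\text{minimize}}&\tfrac12(c^Tx-b^T\xi)\\ \text{subject to}&0=c+Qx+A^T\xi\\ &0\le\xi\perp b-Ax\ge0.\end{array}\tag{2}$$

At such a pair the objective of (2) equals $q(x)$. The optimal value $v_*$ of (2) is therefore the least stationary value, with $v_*=\infty$ if there is no stationary point. For $J\subseteq\{1,\dots,m\}$, the *LP piece* $J$ of (2) is obtained by imposing $A_Jx=b_J$ and $\xi_i=0$ for $i\notin J$.

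Put $a(d)\equiv\frac12d^TQd$ and $\ell(x,d)\equiv(c+Qx)^Td$, so that $q(x+\tau d)=q(x)+\tau\ell(x,d)+\tau^2a(d)$. The set of *unbounded rays* is

$$\mathcal R\equiv\{(x,d)\in X\times\mathcal D:\ a(d)<0,\ \text{ or }\ a(d)=0\text{ and }\ell(x,d)<0\}.$$

For a polytope $P$ with $X=P+\mathcal D$, we let $\mathcal R_P\equiv\mathcal R\cap(P\times\mathcal D)$.

Let $x$ be stationary with active set $J$, and let $L\equiv\ker A_J$. We call $x$ *nondegenerate* if it has a multiplier with $\xi_J>0$ and the restriction $Q_L$ of the form $Q$ to $L$ is nonsingular. Its *index* is the number of negative eigenvalues of $Q_L$; the index is zero exactly when $x$ is a local minimizer. The QP is *nondegenerate* if all its stationary points are. Distinct stationary points then have distinct active sets, so there are finitely many.

For fixed $(Q,A,b)$, the QP is nondegenerate for almost every $c$. Indeed, let $F$ be a face of $X$ with direction space $L$ and normal cone $N$. A stationary point in the relative interior of $F$ requires $-c\in QF+N$. If $Q_L$ is singular, this set lies in a hyperplane. If there is no strictly positive multiplier, then $-c$ lies in the sum of $QF$ and the relative boundary of $N$, which has dimension less than $n$.

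Homology is taken over a fixed field. We write $\beta_k(Y)\equiv\dim\widetilde H_k(Y)$ for $k\ge-1$, and $\beta(Y)\equiv\sum_k\beta_k(Y)$. Thus $\beta_{-1}(Y)$ is 1 if $Y$ is empty and 0 otherwise. The empty set is not contractible.

The published results that we need are gathered in the next proposition.

**Proposition 1.**

(a) [12] Let $G$ be an affine map with a zero in a polyhedron $\Pi$. There is a constant $C$ such that every $z\in\Pi$ is within distance $C\|G(z)\|$ of a zero of $G$ in $\Pi$.

(b) [8, Chapter 4] The minimizer of a strictly convex QP is a continuous, piecewise affine function of the linear term and the right-hand side, on the set where the QP is feasible.

(c) [4, Chapter 9] A semialgebraic set has the homotopy type of a finite simplicial complex.

(d) [19, Chapter 8] Let $f:\mathbb R^n\to\mathbb R$ have a Lipschitz gradient and finitely many critical points, near each of which $f$ is quadratic with a nonsingular Hessian. Suppose that every sequence along which $\nabla f\to0$ has a convergent subsequence. If all critical values lie in $(\alpha,\alpha')$ and $N_k$ critical points have index $k$, then

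$$\sum_kN_kt^k=\sum_k\dim H_k(\{f\le\alpha'\},\{f\le\alpha\})\,t^k+(1+t)S(t)$$

for a polynomial $S$ with nonnegative integer coefficients.

(e) [20, Lemma 8.2] For $0\le k<r$, there is a smooth function on $\mathbb R^r$ that equals the first coordinate outside a compact set and has exactly two critical points, which are nondegenerate and have indices $k$ and $k+1$. □

Part (c) will be used in two ways. Let $Y$ be semialgebraic.

- **(T1)** Some compact $K\subseteq Y$, which we call a *carrier*, has the property that $H_*(K)\to H_*(Y)$ is onto. If $K\subseteq Y'\subseteq Y$, then $\beta_k(Y')\ge\beta_k(Y)$ for all $k$.
- **(T2)** Suppose that $Y_1\subseteq Y_2\subseteq\cdots$ are semialgebraic subsets of $Y$, that these inclusions are homotopy equivalences, and that every compact subset of $Y$ lies in some $Y_\nu$. Then $Y_1\subseteq Y$ is a homotopy equivalence, by Whitehead's theorem.

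### 2.1 A motivating example

The example of [13, Section 2.1] is

$$\underset{x\ge0}{\text{minimize}}\quad(x_1-1)(x_2-1).\tag{3}$$

Its only stationary point is $(1,1)$, which has index one, and $v_*=0$. The unbounded rays fall into two components: horizontal rays with $x_2<1$ and vertical rays with $x_1<1$. The set $X_0$ also has two components, and the stationary point is the mountain pass between them. So this point is caused by the unbounded rays, although it lies on none of them.

### 2.2 Removing the constraints

We work with the Moreau envelope of (1). Fix $\lambda>0$ with $\lambda\|Q\|<1$ and let

$$\phi(z)\equiv\min_{x\in X}\Big\{q(x)+\frac1{2\lambda}\|x-z\|^2\Big\},\qquad z\in\mathbb R^n.$$

The minimizer $p(z)$ is unique, continuous and piecewise affine. Hence $\phi$ is piecewise quadratic, with the Lipschitz gradient $\nabla\phi(z)=(z-p(z))/\lambda$. Its critical points are the stationary points of (1), and $\phi=q$ at these points. For $x\in X$, $s\in[0,1]$ and $x_s\equiv(1-s)x+sp(x)$, convexity of the minimand gives

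$$q(x_s)+\frac1{2\lambda}\|x_s-x\|^2\le q(x).\tag{4}$$

Part (b) below is a version of the error bound of Luo and Tseng [18].

**Proposition 2.**

(a) For every $\alpha$, the inclusion $X_\alpha\subseteq\{\phi<\alpha\}$ is a homotopy equivalence.

(b) There are finitely many stationary values. There are $\delta,C>0$ such that, whenever $\|\nabla\phi(z)\|<\delta$, some stationary point $\bar z$ satisfies
$$\|z-\bar z\|\le C\|\nabla\phi(z)\|\quad\text{and}\quad|\phi(z)-\phi(\bar z)|\le C\|\nabla\phi(z)\|^2.$$

(c) For $-\infty<\alpha'<\alpha\le v_*$, the inclusion $X_{\alpha'}\subseteq X_\alpha$ is a homotopy equivalence.

(d) Near a nondegenerate stationary point of index $k$, the function $\phi$ is quadratic, with a nonsingular Hessian of index $k$.

**Proof.** (a) We have $\phi\le q$ on $X$ and $q\circ p\le\phi$ on $\mathbb R^n$. On the segment from $z$ to $p(z)$, the function $\phi$ is at most $\phi(z)$, as one sees by using $p(z)$ as a trial point. Together with (4), this shows that $p$ is a homotopy inverse of the inclusion.

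(b) Cover $\mathbb R^n$ by finitely many polyhedra on each of which $\nabla\phi$ is affine. If such a polyhedron contains no zero of $\nabla\phi$, its image is a closed polyhedron missing the origin, so $\|\nabla\phi\|$ is bounded away from zero on it. Otherwise, apply Proposition 1(a) and the identity
$$\phi(z)-\phi(\bar z)=\tfrac12\nabla\phi(z)^T(z-\bar z),$$
which holds for any zero $\bar z$ in the same polyhedron as $z$. The identity also shows that each polyhedron carries at most one stationary value.

(c) Suppose $\alpha<v_*$. By (b), $\|\nabla\phi\|\ge\gamma$ on $\{\phi<\alpha\}$ for some $\gamma>0$. The flow of $-\nabla\phi$ exists for all time and preserves sublevel sets. In time $(\alpha-\alpha')/\gamma^2$ it carries $\{\phi<\alpha\}$ into $\{\phi<\alpha'\}$. The claim follows from (a). The case $\alpha=v_*$ follows from (T2).

(d) Let $x$ be the point. The vector $-\nabla q(x)$ lies in the relative interior of the normal cone at $x$, and this cone spans $L^\perp$. For $z$ near $x$, the minimizer over $x+L$ therefore satisfies the optimality conditions over $X$, and so equals $p(z)$. For small $u\in L$ and $w\in L^\perp$, this gives
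$$\phi(x+u+w)=q(x)+\tfrac12u^TQ_L(I+\lambda Q_L)^{-1}u+\frac1{2\lambda}\|w\|^2.\qquad\square$$

## 3 The Set of Unbounded Rays

A ray with small positive curvature and negative slope reaches a very low value before turning upward. We wish to deform all such rays into unbounded ones, continuously. To preserve the sign of the slope, the direction must be moved by no more than a constant times the square root of the curvature. Square-root error bounds for a quadratic function on a polyhedron are due to Luo and Sturm [17]. We need a continuous version, which we obtain by the gradient retraction of Łojasiewicz [15].

**Proposition 3.** There are a constant $C_1$ and a homotopy $G_s:\mathcal D\to\mathcal D$, $s\in[0,1]$, starting at the identity, such that for all $d\in\mathcal D$ and all $s$:

(a) $a(G_s(d))\le a(d)$ and $a(G_1(d))\le0$;

(b) if $a(G_s(d))\ge0$, then $\|G_s(d)-d\|\le C_1\sqrt{a(d)}$.

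**Proof.** Let $\psi$ and $\pi$ be the envelope and the minimizer of Subsection 2.2 for the QP of minimizing $a$ over $\mathcal D$. The function $\psi$ is positively homogeneous of degree two, so its only critical value is zero. By Proposition 2(b) and homogeneity, $|\psi|\le C\|\nabla\psi\|^2$ everywhere.

On the open set $\{\psi>0\}$, consider the equation
$$\dot z=-2\sqrt{\psi(z)}\ \frac{\nabla\psi(z)}{\|\nabla\psi(z)\|^2}.$$
Its right-hand side is locally Lipschitz and has norm at most $2\sqrt C$. Along a solution, $\sqrt\psi$ decreases at unit rate. The solution from $z$ thus exists up to time $\sqrt{\psi(z)}$ and has a limit at that time. Let $Z_s(z)$ be its position at time $s\sqrt{\psi(z)}$, and put $Z_s(z)\equiv z$ if $\psi(z)\le0$. Then
$$\|Z_s(z)-Z_{s'}(z)\|\le2\,|s-s'|\sqrt{C\max\{\psi(z),0\}}.$$
The map $Z$ is jointly continuous where $s<1$ and $\psi(z)>0$, and the displayed estimate extends continuity to all $(s,z)$. Moreover, $\psi(Z_s(z))\le\psi(z)$ and $\psi(Z_1(z))\le0$.

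Let $G$ first move $d$ along the segment to $\pi(d)$, and then along the path $s\mapsto\pi(Z_s(d))$. With a point $d'$ on this route associate $z\equiv d$ in the first stage and $z\equiv Z_s(d)$ in the second. By (4), and because $\psi\le a$ on $\mathcal D$,
$$a(d')+\frac1{2\lambda}\|d'-z\|^2\le a(d)\qquad\text{and}\qquad\|z-d\|\le2\sqrt{C\max\{a(d),0\}}.$$
At the end of the route, $a(d')\le\psi(Z_1(d))\le0$. Both assertions follow, with $C_1=\sqrt{2\lambda}+2\sqrt C$. □

**Theorem 4.** Suppose the QP (1) is feasible, and let $P$ be a polytope with $X=P+\mathcal D$. The sets $\mathcal R$, $\mathcal R_P$ and $X_\alpha$, for every $-\infty<\alpha\le v_*$, are homotopy equivalent.

**Proof.** By Proposition 2(c), we may take $\alpha<\min\{v_*,\min_Pq\}$. Define
$$E_\alpha\equiv\{(x,d,\tau)\in P\times\mathcal D\times(0,\infty):q(x+\tau d)<\alpha\},$$
and let $W_\alpha$ be its projection to $P\times\mathcal D$.

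We first show that the evaluation map $E_\alpha\to X_\alpha$, $(x,d,\tau)\mapsto x+\tau d$, is a homotopy equivalence. The substitution $e=\tau d$ identifies $E_\alpha$ with the product of $(0,\infty)$ and the preimage of $X_\alpha$ under the sum map $P\times\mathcal D\to X$. The sum map has convex fibers. By Proposition 1(b), their points of least norm form a continuous section, and we can contract each fiber linearly onto this section.

The projection $E_\alpha\to W_\alpha$ is a homotopy equivalence for the same reason. Its fibers are intervals, because $\tau\mapsto q(x+\tau d)$ is quadratic and $q(x)>\alpha$. It has locally constant local sections because the inequality defining $E_\alpha$ is strict, and a partition of unity produces a global section.

These maps commute with the inclusions obtained by lowering $\alpha$. By Proposition 2(c), the inclusion $j:W_{\alpha'}\to W_\alpha$ is therefore a homotopy equivalence for every $\alpha'<\alpha$.

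Minimizing over $\tau$, we find that a pair $(x,d)\in P\times\mathcal D$ belongs to $W_\alpha$ if and only if

$$a(d)<0,\qquad\text{or}\qquad a(d)\ge0\ \text{ and }\ \ell(x,d)<-2\sqrt{(q(x)-\alpha)\,a(d)}.\tag{5}$$

In particular, $\mathcal R_P=\{(x,d)\in W_\alpha:a(d)\le0\}$. Let $C_2\equiv\max_P\|c+Qx\|$, and choose $\alpha'<\alpha$ such that
$$2\sqrt{q(x)-\alpha'}\ \ge\ 2\sqrt{q(x)-\alpha}+C_1C_2\qquad\text{for all }x\in P.$$

Take $(x,d)\in W_{\alpha'}$ and $d'\equiv G_s(d)$. If $a(d')\ge0$, then $a(d)\ge a(d')\ge0$, and Proposition 3 and (5) yield
$$\ell(x,d')\le\ell(x,d)+C_1C_2\sqrt{a(d)}<-2\sqrt{(q(x)-\alpha)\,a(d)}\le-2\sqrt{(q(x)-\alpha)\,a(d')}.$$
So $(x,d')\in W_\alpha$, and this also holds if $a(d')<0$. The homotopy $(x,d)\mapsto(x,G_s(d))$ thus carries $W_{\alpha'}$ into $W_\alpha$. By Proposition 3(a), it carries $\mathcal R_P$ into itself and ends in a map $r:W_{\alpha'}\to\mathcal R_P$.

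For the inclusion $i:\mathcal R_P\to W_{\alpha'}$, we have shown that $ri\simeq\mathrm{id}$ and $jir\simeq j$. Since $j$ is a homotopy equivalence, $ir\simeq\mathrm{id}$. Hence all the maps in

$$\mathcal R_P\hookrightarrow W_\alpha\leftarrow E_\alpha\to X_\alpha\tag{6}$$

are homotopy equivalences.

Finally, let $P'$ be a polytope with $P\subseteq P'\subseteq X$. Comparing (6) for $P$ and $P'$ at a sufficiently low $\alpha$ shows that $\mathcal R_P\subseteq\mathcal R_{P'}$ is a homotopy equivalence. By (T2), so is $\mathcal R_P\subseteq\mathcal R$. □

If $\mathcal R$ is empty, the theorem says that $X_{v_*}$ is empty, so a best stationary point exists and is a global minimizer. This recovers the results of [7, 9, 10]. The general case gives a new existence theorem.

**Corollary 5.** Suppose the QP (1) is feasible.

(a) If $\mathcal R$ is not contractible, then (1) has a stationary point.

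(b) If the origin is the only stationary point of $a$ on $\mathcal D$, then $\mathcal R$ is homotopy equivalent to $\mathcal N\equiv\{d\in\mathcal D:d^TQd<0\}$, whatever $b$ and $c$ are.

**Proof.** (a) Without a stationary point, $X_{v_*}=X$ is convex.

(b) Every $(x,d)\in\mathcal R$ has $d\neq0$, and hence $\pi(d)\ne d$. By (4), moving $d$ along the segment to $\pi(d)$ makes $a$ negative at once and keeps it so. Thus $X\times\mathcal N\subseteq\mathcal R$ is a homotopy equivalence. □

## 4 Deciding Boundedness from the Stationary Points

For a nondegenerate QP, let $N_k$ be the number of stationary points of index $k$, and put $N(t)\equiv\sum_kN_kt^k$.

**Theorem 6.** Suppose the QP (1) is feasible and nondegenerate. Then

$$N(t)=\sum_{k\ge0}\beta_{k-1}(\mathcal R)\,t^k+(1+t)S(t)\tag{7}$$

for a polynomial $S$ with nonnegative integer coefficients. In particular, $N_k\ge\beta_{k-1}(\mathcal R)$ for all $k$, and $\sum_k(-1)^kN_k=1-\chi(\mathcal R)$, where $\chi$ is the Euler characteristic.

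**Proof.** There are finitely many stationary points, so by Proposition 2(b) and (d), Proposition 1(d) applies to $\phi$. Let $(\alpha,\alpha')$ contain all stationary values. By Proposition 2(b), $\|\nabla\phi\|$ is bounded away from zero on $\{\phi\le\alpha\}$ and on $\{\phi\ge\alpha'\}$. The flow argument of Proposition 2(c) shows that $\{\phi\le\alpha'\}\simeq\mathbb R^n$ and $\{\phi\le\alpha\}\simeq\{\phi<\alpha\}$. The last set is homotopy equivalent to $\mathcal R$, by Proposition 2(a) and Theorem 4. The $k$-th homology group of the pair is therefore $\widetilde H_{k-1}(\mathcal R)$. □

To show that (7) extracts all the information on boundedness that the numbers $N_k$ contain, we need QPs for which these numbers are prescribed.

**Proposition 7.** Let $j\ge0$ be an integer and $S$ a polynomial with nonnegative integer coefficients. There is a feasible nondegenerate QP with $N(t)=t^j+(1+t)S(t)$ that is bounded below if $j=0$ and unbounded below if $j>0$.

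**Proof.** Let $q_0$ be a nonsingular quadratic form of index $j$ on $\mathbb R^r$, where $r>\max\{j,\deg S\}$. Near a regular point, $q_0$ can serve as a coordinate. Inserting scaled copies of the functions of Proposition 1(e) in disjoint charts, we obtain $f=q_0+g$, where $g$ is smooth with compact support, whose critical points are nondegenerate and have the required indices.

We next approximate $g$. Riemann sums of its Fourier inversion integral are finite sums
$$\sum_l\gamma_l\cos(\omega_l^Tz+\theta_l)$$
that converge to $g$ in $C^2$ on compact sets, with $\sum_l|\gamma_l|\,\|\omega_l\|\le C$ for a fixed $C$. Choose a closed ball $B$ such that $\|\nabla q_0\|>C+1$ outside its interior, and take one of these sums that is close to $g$ on $B$. In it, replace the cosine by a $C^1$ function whose derivative interpolates $-\sin$ linearly on a fine grid in a long interval and is constant outside that interval. This gives $\tilde g$ with $\|\nabla\tilde g\|\le C$ everywhere. The supremum norm and the Lipschitz constant of $\nabla\tilde g-\nabla g$ on $B$ can be made as small as we wish.

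Let $\tilde f(z)\equiv q_0(z)+\tilde g(z)+\mu^Tz$, with $\mu$ small. It is quadratic on each cell of a finite arrangement of hyperplanes. The image of these hyperplanes under $\nabla(q_0+\tilde g)$ has measure zero, so we can choose $\mu$ such that they contain no critical point of $\tilde f$.

The function $\tilde f$ has no critical point outside $B$, and none in $B$ away from small balls around the critical points of $f$. On each such ball, with $M$ the Hessian of $f$ at the center, $z\mapsto z-M^{-1}\nabla\tilde f(z)$ is a contraction of the ball into itself. So $\tilde f$ has exactly one critical point there. Its Hessian at that point is close to $M$, and hence is nonsingular with the same index. Since $\tilde f-q_0$ is Lipschitz, $\tilde f$ is bounded below exactly when $j=0$.

It remains to turn $\tilde f$ into a QP. Write $u_+\equiv\max\{u,0\}$. By construction, $\tilde f$ is a quadratic function plus finitely many terms $\pm(u(z)_+)^2$ with $u$ affine. Since $(u_+)^2=u^2-((-u)_+)^2$, we can write $\tilde f=q_1-\sum_l((u_l)_+)^2$ with $q_1$ quadratic. Consider
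$$\underset{z\in\mathbb R^r,\ y\ge0}{\text{minimize}}\quad q_1(z)+\sum_l\big(y_l^2-2y_lu_l(z)\big).$$
Minimizing over $y$ gives $y_l=u_l(z)_+$ and the value $\tilde f(z)$. The stationary points of this QP thus correspond to the critical points of $\tilde f$. They are strictly complementary because no $u_l$ vanishes there. The reduced Hessian has a positive definite $y$-block, whose Schur complement is $\nabla^2\tilde f(z)$. So nondegeneracy and the indices are preserved. □

Given the numbers $N_k$, define
$$\sigma_0\equiv N_0-1,\qquad\sigma_k\equiv N_k-\sigma_{k-1}\quad(k\ge1).$$

**Theorem 8.** The following statements hold for feasible nondegenerate QPs.

(a) If $N_0>N_1$, then the QP is bounded below, and the LPCC (2) yields a global minimizer.

(b) If $\sigma_k<0$ for some $k$, then the QP is unbounded below.

(c) Every finitely supported sequence $(N_k)$ of nonnegative integers that satisfies neither hypothesis occurs both for a QP that is bounded below and for one that is not.

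**Proof.** If the QP is unbounded, then $\beta_{-1}(\mathcal R)=0$. Comparing coefficients in (7) gives $N_1\ge S(0)=N_0$, which proves (a).

If the QP is bounded, then (7) reads $N(t)=1+(1+t)S(t)$. The $\sigma_k$ are then the coefficients of $S$, which proves (b).

In case (c), all $\sigma_k$ are nonnegative and $\sigma_1=N_1-N_0+1\ge1$. For large $k$ we have $\sigma_k=-\sigma_{k-1}$, so both vanish. Thus $S(t)\equiv\sum_k\sigma_kt^k$ is a polynomial, and
$$N(t)=1+(1+t)S(t)=t^2+(1+t)\big(S(t)+1-t\big).$$
Both $S(t)$ and $S(t)+1-t$ have nonnegative coefficients. Apply Proposition 7 with $j=0$ and with $j=2$. □

In case (c), each of $N_0$, $N_1$ and $N_2=\sigma_1+\sigma_2$ is positive. The indices therefore always decide boundedness when there are at most two stationary points, and they can fail to do so when there are three. A feasible nondegenerate QP with $N_2=0$ is bounded below if and only if $N_0=N_1+1$. This applies in particular when $Q$ has at most one negative eigenvalue.

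## 5 Specialization to Pointed Feasible Sets

In this section $X$ has a vertex, i.e., $A$ has rank $n$. The vector $h\equiv-A^T\mathbf 1_m$ then satisfies $h^Td>0$ for all nonzero $d\in\mathcal D$. We first show that the rays force feasible LP pieces even if the QP is degenerate.

**Proposition 9.** If $X$ has a vertex, then at least $\beta(\mathcal R)$ of the LP pieces of (2) are feasible.

**Proof.** The vectors $c$ for which a given piece is feasible form a closed polyhedron. An infeasible piece therefore stays infeasible when $c$ is replaced by a nearby $c'$.

Since $h$ is interior to the dual cone of $\mathcal D$, we can choose $c'$ arbitrarily close to $c$ such that the new QP is nondegenerate and $(c'-c)^Td\ge0$ on $\mathcal D$. Its set $\mathcal R'$ of unbounded rays is contained in $\mathcal R$. Let $K$ be a carrier of $\mathcal R$. As $\ell<0$ on the compact set $\{(x,d)\in K:a(d)=0\}$, we have $K\subseteq\mathcal R'$ when $c'$ is close enough to $c$.

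By (T1) and Theorem 6, the new QP has at least $\beta(\mathcal R)$ stationary points. Their active sets are distinct and index feasible pieces. □

We now determine how large $\beta(\mathcal R)$ can be. For $0\le k\le n-1$, let
$$w_k\equiv\max\left\{\binom{m-1}{j}:0\le j\le n-1-k\right\}.$$
Consider the following property of a space $Y$:

$$\beta_{k-1}(Y)=0\ \text{ for }k\ge n,\qquad\text{and}\qquad\sum_{k=0}^{n-1}\frac{\beta_{k-1}(Y)}{w_k}\le1.\tag{8}$$

It is preserved when $m$ or $n$ is increased, and when Betti numbers are decreased.

We prove (8) first for cones, by applying Theorem 6 to $m$ different QPs whose sets of unbounded rays have the same homotopy type. The symmetry of $Q$ limits their total number of stationary points. The count is Lubell's permutation argument [16], applied to the edges of a cube as in the bound of O'Neil [22].

**Proposition 10.** Suppose that $A$ has rank $n$ and $Ad^0<0$ for some $d^0$. Then $\mathcal N=\{d:Ad\le0,\ d^TQd<0\}$ satisfies (8).

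**Proof.** Call $(Q,A)$ *generic* if any $n$ rows of $A$ are linearly independent and, for all $J$ with $|J|<n$ and all $i\notin J$, the square system

$$Qd+A_J^T\eta=-A_i^T,\qquad A_Jd=0\tag{9}$$

is nonsingular and its solution has $\eta_j\ne0$ for all $j\in J$. Each condition excludes the zero set of a nonzero polynomial in $(Q,A)$. For the last one, note that $A_i=-A_j$ gives $\eta_j=1$. Generic pairs are thus dense.

Suppose first that $(Q,A)$ is generic. A nonzero $d\in\mathcal D$ has fewer than $n$ active constraints. By the nonsingularity of (9), it is not a stationary point of $a$ on $\mathcal D$. So, by Corollary 5(b), the unbounded rays of each of the problems
$$(\mathrm{QP}_i)\qquad\underset{d\in\mathcal D}{\text{minimize}}\quad\tfrac12d^TQd+A_id,\qquad i=1,\dots,m,$$
form a set homotopy equivalent to $\mathcal N$.

Let $d$ be stationary for $\mathrm{QP}_i$, with active set $J$. Since $A_id^0<0$, we have $d\ne0$, so $|J|<n$. If $i$ belonged to $J$, then $d$ would give a nonzero solution of the homogeneous version of (9). Hence $i\notin J$, and $d$ and its multiplier solve (9), with $\eta>0$. The point $d$ is thus nondegenerate and is determined by the pair $(J,i)$. Moreover, $d\in\ker A_J$ and $d^TQd=-A_id>0$, so its index $k$ satisfies

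$$k\le n-|J|-1.\tag{10}$$

Let $\mathcal F$ be the family of all pairs $(J,i)$ that arise in this way. We claim that no two pairs $(J,i),(J',i')\in\mathcal F$ satisfy $J\cup\{i\}\subseteq J'$. Otherwise, the corresponding solutions $(d,\eta)$ and $(d',\eta')$ of (9) would satisfy
$$d'^TQd=-A_id'-\eta^TA_Jd'=0$$
and
$$d^TQd'=-A_{i'}d-\eta'^TA_{J'}d\ \ge\ -\eta'_i\,A_id>0,$$
contradicting the symmetry of $Q$.

Order $\{1,\dots,m\}$ uniformly at random. For $(J,i)\in\mathcal F$, consider the event that $J$ is exactly the set of elements preceding $i$. Its probability is $1\big/\big(m\binom{m-1}{|J|}\big)$, and by the claim these events are disjoint. So for some $i$,
$$\sum_{J:(J,i)\in\mathcal F}\binom{m-1}{|J|}^{-1}\le1.$$
By (10), a stationary point of index $k$ has $k<n$ and contributes at least $1/w_k$ to this sum. Theorem 6, applied to $\mathrm{QP}_i$, now gives (8).

For a general pair $(Q,A)$, let $K$ be a carrier of $\mathcal N$. After translating it by a small multiple of $d^0$, we may assume that $Ad<0$ on $K$. Let $0<\delta<1/m$. If $(A+\delta\mathbf 1_mh^T)d\le0$ and $d\neq0$, then summing the rows gives $h^Td\ge0$. Hence $d\in\mathcal D$, so $h^Td>0$, and so $Ad<0$. By compactness of the unit sphere, the same conclusion holds for every matrix close to $A+\delta\mathbf 1_mh^T$.

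Take $\delta$ small, and then a generic pair $(Q',A')$ sufficiently close to $(Q+\delta I,\ A+\delta\mathbf 1_mh^T)$. Then $A'd^0<0$, and the corresponding set $\mathcal N'$ satisfies $K\subseteq\mathcal N'\subseteq\mathcal N$. The result follows from (T1). □

**Theorem 11.** Suppose that the feasible set of the QP (1) has a vertex. Then $\mathcal R$ satisfies (8). In particular,

$$\beta(\mathcal R)\le\binom{m-1}{\lfloor(m-1)/2\rfloor}.\tag{11}$$

The same bounds hold for the set on which a quadratic function is negative in a polytope of dimension less than $n$ with at most $m$ facets.

**Proof.** Let $Y$ be a set of the latter kind. Form the cone over the polytope, in the linear span of that cone, and homogenize the quadratic function. The cone is pointed, has nonempty interior, and has dimension at most $n$ and at most $m$ facets. The resulting set $\mathcal N$ is homeomorphic to $Y\times(0,\infty)$, so Proposition 10 shows that $Y$ satisfies (8).

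If $\mathcal R$ is empty, (8) is clear. Otherwise, take $P$ and $\alpha$ as in the proof of Theorem 4, and a carrier $K$ of $\mathcal R_P$. For $(x,d)\in K$, the values $\tau>0$ with $q(x+\tau d)<\alpha$ form an open half-line. By compactness, all these half-lines contain a common half-line. So for large $\rho$, the function
$$\tau(x,d)\equiv\frac{\rho-h^Tx}{h^Td}$$
lifts $K$ continuously to $E_\alpha$. By (6), the resulting map $K\to X_\alpha$ is onto in homology. Its image lies in
$$Y\equiv\{x\in X:h^Tx=\rho,\ q(x)<\alpha\},$$
so $\beta_k(\mathcal R)\le\beta_k(Y)$ for all $k$. The slice $\{x\in X:h^Tx=\rho\}$ is a polytope of dimension less than $n$ with at most $m$ facets, and the first part of the proof applies. Finally, (11) follows from (8), because no $w_k$ exceeds the right-hand side of (11). □

These sets need not be homotopy equivalent to simplicial complexes on $m$ vertices. For example, removing a suitable concentric ball from a cube with $m$ facets leaves $2^{m/2}$ components.

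## 6 Nonnegatively Constrained QPs

Let $X=\mathbb R^n_+$, so that $m=n$ and we may take $P=\{0\}$. The stationary points are the solutions of the symmetric LCP

$$0\le x\perp c+Qx\ge0.\tag{12}$$

### 6.1 Copositive problems

Suppose $Q$ is copositive, as in [13, Section 6.3]. By Corollary 5(a), the LCP (12) has a solution unless the set

$$\{d\ge0:\ d^TQd=0,\ c^Td<0\}\tag{13}$$

is contractible. The classical copositive existence theorem requires (13) to be empty.

For example, let $Q$ be the adjacency matrix of a graph with arbitrary positive edge weights, and let $c<0$. Then (13) is homotopy equivalent to the complex of independent sets of the graph. The barycentric subdivision of any finite complex is of this form, so every finite homotopy type occurs.

The QP (3) is the case of a single edge, whose complex consists of two points. If the complex is a 4-cycle together with an isolated vertex, then $\beta_0=\beta_1=1$. Every nondegenerate instance then has stationary points of index one and of index two. Their signed count is zero, so a count of the kind used in degree theory does not detect them.

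### 6.2 Problems attaining the bound

The bounds of Theorem 11 are attained by matrices of high LCP degree. Such matrices were constructed by Morris [21] and Stewart [23], and we claim no novelty for the following family. Let $0\le k\le m-1$ and $\kappa\equiv k+\frac12$, and take
$$Q\equiv\mathbf 1_m\mathbf 1_m^T-\kappa I,\qquad c\equiv-e_m,$$
where $e_m$ is the last unit vector.

Let $x$ solve (12), with support $T$ and $s\equiv\mathbf 1_m^Tx$. The origin is not a solution, so $s>0$. We have $x_i=s/\kappa$ for $i\in T\setminus\{m\}$. Since $|T|\neq\kappa$, it follows that $m\in T$. Then $x_m=(s-1)/\kappa$ and $s=1/(|T|-\kappa)$. The condition $x_m>0$ forces $|T|=k+1$.

Conversely, every $T\ni m$ of this size gives a strictly complementary solution. The principal submatrix $Q_{TT}$ has the eigenvalue $\frac12$ once and the eigenvalue $-\kappa$ with multiplicity $k$. Thus $N(t)=\binom{m-1}kt^k$. In (7) this forces $S=0$, and hence
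$$\beta_{k-1}(\mathcal R)=\binom{m-1}{k}.$$
So (8) holds with equality for every $k\ge\lfloor(m-1)/2\rfloor$, and (11) holds with equality for $k=\lfloor(m-1)/2\rfloor$.

All principal minors of $Q$ are nonzero, so Corollary 5(b) applies. By Proposition 9, the LPCC (2) for this $Q$ has at least $\binom{m-1}k$ feasible LP pieces for *every* vector $c$. For $k\ge1$, none of these QPs has an optimal solution.

## 7 Concluding Remarks

We have related the two objects for which the LPCCs of [13] search, namely unbounded rays and stationary points. The main findings are these:

- for every feasible QP, the unbounded rays have the homotopy type of the region below all stationary values, and they force a stationary point unless they form a contractible set (Theorem 4 and Corollary 5);
- for nondegenerate QPs, the numbers of stationary points of each index decide boundedness in exactly the cases (a) and (b) of Theorem 8;
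- for feasible sets with a vertex and $m$ constraints, the total Betti number of the set of unbounded rays bounds the number of feasible LP pieces from below, and its maximum is $\binom{m-1}{\lfloor(m-1)/2\rfloor}$ (Proposition 9, Theorem 11 and Subsection 6.2).

Two questions remain open. The extremal matrices of Subsection 6.2 are not copositive for $k\ge1$, and we do not know the largest value of $\beta(\mathcal R)$ in the copositive case. Also, Theorem 8 concerns what the indices determine and makes no claim about running time. In its case (c), we do not know whether boundedness can be decided in polynomial time from the data of the QP together with a complete list of its stationary points.
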